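# Probabilistic Identification with an Estimated Probability Cover

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Q-heuristic scores a hypothesis using its probability cover, the chance that it accepts a random instance. McCreath proved that it identifies *g-sparse* classes in the limit from noisy examples when covers are known exactly. In practice covers are estimated from random instances. We ask how many instances must have been drawn by the time the $m$'th example arrives. With exact covers, we show that sparseness is unnecessary: every countable class is identified under every prior. To keep this guarantee with estimated covers, order $m^{3/2}\sqrt{\ln\ln m}$ instances are sufficient, and no estimator manages with a smaller order. The usual Laplace estimate loses the guarantee however many instances are drawn, even on a *g-sparse* class with noise free examples. If priors are required to decay like $i^{-\beta}$, the Laplace estimate succeeds exactly when the number of instances is $\Omega(m^{\beta/(\beta-1)})$.

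## 1 Introduction

A learner that may see only positive examples needs some way of rejecting hypotheses that are too general. The Q-heuristic of the system LIME [14] does this through the probability cover $\theta(h)$ of a hypothesis $h$. McCreath [13] showed that maximizing Q identifies the target with probability 1, for any pattern of positive and negative examples and in the presence of noise, provided the hypothesis space is *g-sparse*.

That theorem assumes $\theta$ is available exactly. McCreath acknowledges that this is unrealistic, and remarks that an estimate will serve. However, an error in $\theta$ is multiplied by the number of examples, and the learner maximizes over infinitely many hypotheses, some of which are estimated very badly. So we ask: *how many random instances are needed before an estimate can replace $\theta$?*

Suppose that $N(m)$ random instances are used when $m$ examples have been seen. We show that:

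- with exact covers, Q identifies every countable class under every prior;
- with the Laplace estimate this is false, however fast $N$ grows;
- with the Laplace estimate it is true for all priors of order $i^{-\beta}$ if and only if $N=\Omega(m^{\beta/(\beta-1)})$;
- if Laplace's pseudo-count of 1 is replaced by $m$, it is true for all priors once $N=\Omega(m^{3/2}\sqrt{\ln\ln m})$; and
- if $N=o(m^{3/2}\sqrt{\ln\ln m})$, no estimator makes it true for all priors.

The last rate has a simple informal explanation. On a countable instance space, a few observed frequencies rule out all hypotheses whose error is much above $\sqrt{\ln\ln m/m}$. To compare a remaining hypothesis with the target, Q needs the difference of their covers to within $1/m$. Estimating a mass of $\sqrt{\ln\ln m/m}$ to within $1/m$ takes $m^{3/2}\sqrt{\ln\ln m}$ draws.

Section 2 gives the model and relates it to earlier work. Section 3 states the theorems and proves their positive parts. Section 4 constructs two concept classes which give the negative parts. Section 5 discusses the scope of the results.

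## 2 Probabilistic Identification and Estimated Covers

We use the model of [13], which builds on Laird's [10]. Let $D$ be a probability measure on a countable instance space $X$, and write $\theta(A)=D(A)$. Instances of probability zero play no role and are discarded. A hypothesis space is a list $H=h_1,h_2,\dots$ with a positive prior $P$. We use the same letter for a hypothesis and its extension. The target $c$ is the extension of some member of $H$. For a concept $A$, put $A^+=A$ and $A^-=X\setminus A$.

An oracle $O\in\{+,-\}^\infty$ fixes the sign of each example. The instances $x_1,x_2,\dots$ of the examples are independent, and an example of sign $s$ has law
$$G^s=\mu_sD+(1-\mu_s)D(\,\cdot\mid c^s).$$
Throughout, $s$ ranges over the signs that occur in $O$, and $\theta(c^s)>0$ for these signs. The learner's noise parameter $\epsilon\in(0,1)$ is fixed, and $0\le\mu_s\le\epsilon$.

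A *problem* is a choice of $X,D,H,P,c,O$ and $\mu_\pm$. A learner *solves* it if, with probability 1, the learner converges to a single hypothesis with extension $c$.

Among the first $m$ examples, let $m_s$ have sign $s$, and let $n^s(A)$ of these lie in $A$. In natural logarithms, and after subtracting $m\ln\epsilon$, the Q-heuristic is
$$Q_m(h)=\ln P(h)+\sum_s n^s(h^s)\,\ell(\theta(h^s)),\qquad \ell(z)=\ln\Big(1+\frac{1-\epsilon}{\epsilon z}\Big).$$
An empty $h^s$ contributes 0.

To estimate covers the learner has *probes* $u_1,u_2,\dots$. These are independent draws from $D$, independent of the examples. At time $m$ it uses the first $N=N(m)$ of them.

**Definition 1 (Estimator).** *An estimator with budget $N$ is a sequence of functions $f_m:\{0,1\}^{N(m)}\to(0,1)$. At time $m$ it sets*
$$\hat\theta(h)=f_m\big(1_h(u_1),\dots,1_h(u_N)\big),\qquad \hat\theta(h^-)=1-\hat\theta(h).$$
*It is* additive *if $\hat\theta(h)=(K(h)+a)/(N+2a)$, where $K(h)$ counts the probes in $h$ and the pseudo-count $a=a(m)$ satisfies $1\le a=o(N)$.*

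The Laplace estimate is the case $a=1$. Let $\hat Q_m$ be $Q_m$ with $\hat\theta$ in place of $\theta$.

**Definition 2 (Safe).** *An estimator is* safe *if the learner that maximizes $\hat Q_m$ (Algorithm 1 below) solves every problem. For $\beta>1$, it is* $\beta$-safe *if that learner solves every problem with $P(h_i)=O(i^{-\beta})$.*

We also recall the restriction used in [13]. The space $H$ is *g-sparse* if, for each $A$ among $\emptyset,X,h_1,h_2,\dots$, there is $w>0$ such that, for all large $j$, the error $\theta(A\triangle h_j)$ is either 0 or at least $wg(j)$. McCreath's theorem assumes this with $g(j)=j^{-\alpha}$ and $\alpha<1$.

Three lines of earlier work bear on the question.

**Exact scores:** Barron and Cover [1] showed that the maximum a posteriori rule eventually selects the true distribution from a countable list. This covers $\mu_\pm=\epsilon$ in the independent, identically distributed case. Theorem 1 is the standard likelihood ratio argument, together with the observation that $\mu_\pm\le\epsilon$ implies the central condition of [3]. Grünwald and Langford [7] and Zhu and Srebro [17] proved inconsistency results for misspecified classification models. We borrow from them the idea of defeating a learner with many random hypotheses. In our examples the exact score succeeds, and the failure is due to estimation alone.

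**Positive and unlabelled examples:** Muggleton [16] uses a noise free relative of Q, and estimates generality from random instances with a Laplace correction. Liu et al. [11] and Mansouri and Ben-David [12] bound the number of unlabelled instances needed for approximate learning of classes of finite VC dimension. We consider exact identification, with no restriction on dimension.

**Monte Carlo likelihoods:** The cover is a normalizing constant. In smooth parametric models, estimating such a constant from $N$ draws adds a variance of order $1/N$ to the statistical variance of order $1/m$ [15]. Farr [5] and Essick and Farr [4] argue from variance calculations that a linear budget suffices for parametric Bayesian inference. The latter also find that a quadratic budget controls the likelihood ratio of two fixed parameters. These analyses do not cover maximization over an arbitrary countable class, and we know of no earlier threshold for that setting.

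Our tools are the Borel–Cantelli lemma, Doob's $L^2$ inequality, the law of the iterated logarithm [2], and the following two inequalities. *Ville's inequality* says that a nonnegative supermartingale starting at 1 ever reaches $x$ with probability at most $1/x$. *Hoeffding's inequality* [9] says that some partial sum of $n$ independent centred indicators reaches absolute value $x$ with probability at most $2e^{-2x^2/n}$.

We put
$$\Lambda(m)=\sqrt{m\ln\ln m}.$$
Bounds written with $\Omega$ hold for all large $m$.

## 3 Probabilistic Identification with the Estimated Q-heuristic

> **Input:** A hypothesis space $H$ with prior $P$, the noise parameter $\epsilon$, an estimator, the first $m$ examples and the first $N(m)$ probes.
>
> **Output:** The hypothesis of least index that maximizes $\hat Q_m$.
>
> **Algorithm 1:** Identification using estimated covers

The maximum exists because $f_m$ takes finitely many values and $P$ is summable.

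Fix a problem. In this section $C$ and $\kappa$ are positive constants that may change from line to line. They may depend on the problem and the estimator, but never on $h$ or $m$.

Among the correct hypotheses of largest prior, let $h_*$ have least index. For a hypothesis $h$ put
$$\delta=\theta(h\triangle c),\qquad b=\ln\frac{P(h_*)}{P(h)},\qquad q_h^s(x)=\epsilon+(1-\epsilon)\frac{1_{h^s}(x)}{\theta(h^s)},$$
with $q^s_h=\epsilon$ if $h^s$ is empty. Note that $\sum_h e^{-b}<\infty$. Let $r^s=q_h^s/q_c^s$ and $L_m=\prod_{t\le m}r^{O(t)}(x_t)$. Then
$$Q_m(h)-Q_m(h_*)=\ln L_m-b,\qquad \hat Q_m(h)-\hat Q_m(h_*)=\ln L_m+T_m-b,$$
where the second equation defines $T_m$.

We say $h$ *challenges* at time $m$ if $\delta>0$ and its score is at least that of $h_*$. When no hypothesis challenges, the learner outputs $h_*$.

### 3.1 Exact covers

**Lemma 1.** *Let $\tilde G^s(A)=\sum_{x\in A}r^s(x)G^s(x)$ and $\kappa_0=(1-\sqrt\epsilon)^2/2$. With expectations taken under $G^s$,*
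$$\mathbf E\,r^s\le1,\qquad \mathbf E\sqrt{r^s}\le1-\kappa_0\delta,\qquad G^s(c^s)-\tilde G^s(c^s)\ge(1-\epsilon)\,\theta(h^s\setminus c^s).$$

*Proof.* By symmetry take $s=+$, and drop it from the notation. On $c$ we have $G=w\,q_cD$ for a constant $w\ge1$. Off $c$ we have $G=(\mu/\epsilon)q_cD$.

Let $d=\theta(h\setminus c)/\theta(h)$, with $d=0$ if $h$ is empty. The measure $q_cD$ has mass 1. The measure $q_hD$ has mass at most 1, and gives $X\setminus c$ exactly $(1-\epsilon)d$ more than $q_cD$ does. Hence
$$G(c)-\tilde G(c)\ge(1-\epsilon)d,\qquad \tilde G(X\setminus c)-G(X\setminus c)=\tfrac{\mu}{\epsilon}(1-\epsilon)d .$$
This proves the third claim. It also gives $1-\mathbf Er\ge(1-\mu/\epsilon)(1-\epsilon)\theta(h\setminus c)\ge0$.

Since $r\le\epsilon$ on $c\setminus h$ and $r\ge1/\epsilon$ on $h\setminus c$,
$$\mathbf E(\sqrt r-1)^2\ge(1-\sqrt\epsilon)^2\big[\theta(c\setminus h)+\tfrac\mu\epsilon\,\theta(h\setminus c)\big].$$
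The second claim now follows from $2(1-\mathbf E\sqrt r)=(1-\mathbf Er)+\mathbf E(\sqrt r-1)^2$. □

**Theorem 1.** *With $Q_m$ in place of $\hat Q_m$, Algorithm 1 solves every problem.*

*Proof.* By Lemma 1, $L_m$ is a supermartingale, so $h$ ever challenges with probability at most $e^{-b}$. By Borel–Cantelli only finitely many hypotheses ever challenge. Every incorrect hypothesis has $\sum_m\mathbf E\sqrt{L_m}<\infty$. So almost surely $L_m\to0$, and it challenges only finitely often. □

### 3.2 Polynomially decaying priors

We first dispose of hypotheses that are far from the target. The danger comes from very small hypotheses, whose covers may be underestimated by a huge factor.

Write $\xi(A)=\hat\theta(A)-\theta(A)$. Empirical measures on a countable space converge in total variation. So for an additive estimator, almost surely,
$$\zeta_m:=\sup_A|\xi(A)|\to0,\qquad \sup_A|n^s(A)-m_sG^s(A)|=o(m).\tag{1}$$

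**Lemma 2.** *Let the estimator be additive. Suppose either that $P(h_i)=O(i^{-\beta})$ and $aN^{\beta-1}=\Omega(m^\beta)$ for some $\beta>1$, or that $a=\Omega(m)$. Then almost surely, for every $\delta_1>0$, there is a time after which no hypothesis with $\delta\ge\delta_1$ challenges.*

*Proof.* It suffices to treat one $\delta_1$. In the second case put $\beta=1$. Let $\sigma=1/\beta+(1-1/\beta)/m$. In both cases $\sum_hP(h)^\sigma\le Cm$, and for large $m$
$$a^\sigma N^{1-\sigma}=\big(a^{1/\beta}N^{1-1/\beta}\big)^{1-1/m}a^{1/m}\ge\kappa m.$$
So for any set $A$, with $K=K(A)$ and $\theta=\theta(A)$,
$$\hat\theta(A)^\sigma\ge\max\big\{K/3N,\ (a/3N)^\sigma\big\}\ge\kappa(K+m)/N.$$
For $j\le m$ it follows that
$$\theta^j\,\mathbf E\,\hat\theta(A)^{-\sigma j}\le C^j\,\mathbf E\frac{(N\theta)^j}{(K+1)\cdots(K+j)}\le C^j\sum_{k=0}^N\binom{N+j}{k+j}\theta^{k+j}(1-\theta)^{N-k}\le C^j .$$
Since $G^s\le CD$, we also have $\Pr(n^s(A)=j)\le\binom mj(C\theta)^j$.

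Put $\gamma=\kappa_0\delta_1/2$. Examples and probes are independent, so Markov's inequality gives
$$\Pr\Big(n^s(h^s)=j,\ \ j\ln\frac1{\hat\theta(h^s)}\ge\ln\frac1{P(h)}+\gamma m\Big)\le\binom mjC^jP(h)^\sigma e^{-\gamma m/\beta}.$$
Choose $\eta>0$ so small that $\eta\ln(1/\epsilon)\le\gamma$ and $\sum_{j\le\eta m}\binom mjC^j\le e^{\gamma m/(2\beta)}$ for large $m$. The bound is then summable over $h$, $j\le\eta m$ and $m$. Also $\ell(z)\le\ln(1/\epsilon)+\ln(1/z)$. So almost surely, for all large $m$ and all $h$ and $s$,
$$n^s(h^s)\le\eta m\ \Longrightarrow\ \ln P(h)+n^s(h^s)\,\ell(\hat\theta(h^s))\le2\gamma m.\tag{2}$$

Choose $\eta'\in(0,1/2)$ so that $\theta(A)<\eta'$ implies $G^s(A)\le\eta/2$. Put $F^s(h)=G^s(h^s)\ell(\theta(h^s))\ge0$. If $\theta(h^s)\ge\eta'$, then by (1) the term of sign $s$ in $\hat Q_m(h)$ is $m_sF^s(h)+o(m)$, uniformly in $h$. At most one sign has $\theta(h^s)<\eta'$, and by (1) the implication (2) applies to that sign. Therefore, uniformly in $h$,
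$$\hat Q_m(h)-\hat Q_m(h_*)\le\sum_sm_s\big(F^s(h)-F^s(c)\big)+2\gamma m+o(m).$$
By Lemma 1, $F^s(h)-F^s(c)=\mathbf E\ln r^s\le2(\mathbf E\sqrt{r^s}-1)\le-2\kappa_0\delta$. So the right side is negative for $\delta\ge\delta_1$ and large $m$. □

For each sign choose a point $y_s\in c^s$, and let $\delta_0=\frac12\min_sD(y_s)$. Call $h$ *near* if $0<\delta<\delta_0$. A near hypothesis has $y_s\in h^s$, and so $\theta(h^s)\ge2\delta_0$. When Lemma 2 applies, the problem is solved as soon as we prove:

$(\ast)$ *Almost surely there is a time after which only finitely many near hypotheses ever challenge.*

Indeed, we may then take $\delta_1$ below $\delta_0$ and below the errors of these hypotheses.

Let $R_m$ count the first $m$ examples that lie in $h\triangle c$. Let $S_N=K(h)-K(c)-N(\theta(h)-\theta(c))$, computed on the first $N$ probes. This is a random walk whose steps are centred, bounded by 2, and of variance at most $\delta$. Hence
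$$\mathbf Ee^{\lambda S_N}\le e^{\lambda^2N\delta}\qquad(|\lambda|\le1/2).\tag{3}$$

**Lemma 3.** *If the estimator is additive, $h$ is near and $\zeta_m\le\delta_0$, then*
$$|T_m|\le C\Big[(R_m+m\delta)\Big(|\xi(c)|+\frac aN\Big)+\frac{m|S_N|}N\Big].$$

*Proof.* Let $\psi(z,\xi)=\ell(z+\xi)-\ell(z)$. Write $n_h,\theta_h,\xi_h$ for $n^+(h),\theta(h),\xi(h)$, and likewise for $c$. The positive examples contribute $n_h\psi(\theta_h,\xi_h)-n_c\psi(\theta_c,\xi_c)$ to $T_m$. This equals
$$n_h\big[\psi(\theta_h,\xi_h)-\psi(\theta_h,\xi_c)\big]+n_h\big[\psi(\theta_h,\xi_c)-\psi(\theta_c,\xi_c)\big]+(n_h-n_c)\psi(\theta_c,\xi_c).\tag{4}$$
All arguments of $\ell$ are at least $\delta_0$, where $\ell'$ and $\ell''$ are bounded. So the three terms are bounded in absolute value by $Cm|\xi_h-\xi_c|$, $Cm\delta|\xi_c|$ and $CR_m|\xi_c|$. Finally,
$$\xi_h-\xi_c=\frac{S_N-2a(\theta_h-\theta_c)}{N+2a}.$$
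The negative examples are treated in the same way. □

**Theorem 2.** *Let $\beta>1$. An additive estimator is $\beta$-safe if and only if $aN^{\beta-1}=\Omega(m^\beta)$.*

*Proof.* Necessity is Proposition 1 below. For sufficiency we prove $(\ast)$. The condition and $a=o(N)$ together give $m/N\to0$.

Fix $\max(1/2,1/\beta)<v<v'<1$, so that $\sum_he^{-vb}<\infty$. Lemma 1 and convexity in the exponent give $\mathbf E(r^s)^{v'}\le e^{-\kappa_1\delta}$, where $\kappa_1=2(1-v')\kappa_0$. Fix $k\ge2$. By Ville's inequality and (3), except with probability $e^{-vb}+3e^{-b}$, we have for all $m$ and $N$
$$v'\ln L_m\le vb-\kappa_1m\delta,\qquad R_m\le Cm\delta+b,\qquad |S_N|\le N\delta/k+kb.$$
Almost surely all but finitely many near hypotheses satisfy these bounds and have $b>0$. For them, (1) and Lemma 3 give
$$\ln L_m+T_m\le\big(v/v'+o(1)\big)b-\big(\kappa_1-C/k-o(1)\big)m\delta .$$
Here $C$ does not depend on $k$, and the $o(1)$ terms do not depend on $h$. If $k$ was chosen large enough, the right side is below $b$ for all large $m$. □

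### 3.3 Arbitrary priors

**Theorem 3.**

*(a) An additive estimator with $a=\Omega(m)$ and $N=\Omega(a\Lambda(m))$ is safe.*

*(b) Every safe additive estimator has $a=\Omega(m)$.*

*(c) No estimator, additive or not, with $N=o(m\Lambda(m))$ is safe.*

*Proof.* Parts (b) and (c) are Propositions 1 and 2 below. For (a) we again prove $(\ast)$. Now only $\sum_he^{-b}$ is known to converge, so we can lose no more than a constant factor in Ville's inequality.

For large $m$ we have $a/N\le C/\Lambda(m)$ and $N\ge\kappa m\Lambda(m)$. Call a time $m$ *regular* if

- $\zeta_m\le\delta_0$,
- $|K(c)/N-\theta(c)|\le1/\Lambda(m)$, and
- $|n^s(A)-m_sG^s(A)|\le\Lambda(m)$ for each sign $s$ and each $A\in\{c^s,\{y_s\}\}$.

Almost surely all large times are regular. The three conditions follow from (1), Hoeffding's inequality and the law of the iterated logarithm respectively.

Let $M_0$ be a large constant. For a near hypothesis $h$, let $\tau$ be the first regular time $m\ge M_0$ at which $h$ challenges. By Borel–Cantelli it suffices to show that $\Pr(\tau<\infty)\le Ce^{-b}$.

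*Change of measure.* Let $M$ range over $M_0,2M_0,4M_0,\dots$. Put
$$N_M=\min_{M\le m<2M}N(m)\ge\kappa M\Lambda(M),\qquad \nu_M=\frac{M\delta}{\Lambda(M)}.$$
At a regular time $|\xi(c)|\le C/\Lambda(m)$. So Lemma 3 gives a constant $C_1$ such that, at every regular time in $[M,2M)$,
$$T_m\le Y_M:=C_1\Big(\frac{R_{2M}}{\Lambda(M)}+\nu_M+M\sup_{N\ge N_M}\frac{|S_N|}N\Big).$$
Let $\Gamma_M$ be the event that $[M,2M)$ contains a regular time.

Under a new law $\widetilde\Pr$, let the probes be as before and let examples of sign $s$ have law $\tilde G^s$. Any missing mass is placed on a dummy instance outside $X$. The counts, and hence $Y_M$ and $\Gamma_M$, remain defined.

Let $\mathcal B_m$ be the event that the first $m$ examples contain no dummy and $\tau=m$. On $\{\tau=m\}$ we have $1\le e^{-b}L_me^{T_m}$, so $\Pr(\tau=m)\le e^{-b}\,\tilde{\mathbf E}[e^{T_m}1_{\mathcal B_m}]$. The events $\mathcal B_m$ are disjoint, and $e^y\le1+ye^y$. Therefore
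$$\Pr(\tau<\infty)\le e^{-b}\Big(1+\sum_M\tilde{\mathbf E}\big[Y_Me^{Y_M}1_{\Gamma_M}\big]\Big).\tag{5}$$

*Moments of $Y_M$.* Write $\nu=\nu_M$ and $\Lambda=\Lambda(M)$, and take norms under $\widetilde\Pr$. Since $h$ is near, $\tilde G^s\le CD$. So $R_{2M}$ is a sum of independent indicators with mean at most $C\nu\Lambda$, which gives
$$\|R_{2M}/\Lambda\|_2\le C(\nu+\sqrt\nu),\qquad \tilde{\mathbf E}\,e^{4C_1R_{2M}/\Lambda}\le e^{C\nu}.$$

Let $W=M\sup_{N\ge N_M}|S_N|/N$. The averages $S_N/N$ form a reverse martingale, so Doob's inequality gives $\|W\|_2\le2M\sqrt{\delta/N_M}\le C\sqrt\nu$. Now apply Doob's inequality to $\exp(2C_1M|S_N|/N)$ and use (3). This is allowed because $4C_1M/N_M\le1/2$ when $M_0$ is large. We get
$$\tilde{\mathbf E}\,e^{4C_1W}\le8\exp(16C_1^2M^2\delta/N_M)\le8e^{C\nu}.$$
As $R_{2M}$ and $W$ are independent,
$$\|Y_M\|_2\le C(\nu+\sqrt\nu),\qquad\|e^{Y_M}\|_4\le Ce^{C\nu}.\tag{6}$$

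*Probability of $\Gamma_M$.* Let $s$ be the sign of at least half of the first $M$ examples. Since $y_s\in h^s\cap c^s$, the formula for $r^s(y_s)$ gives
$$|\tilde G^s(y_s)-G^s(y_s)|\ge\kappa\,|\theta(h)-\theta(c)|.$$
Also $\delta\le2\theta(h^s\setminus c^s)+|\theta(h)-\theta(c)|$. With Lemma 1, this shows that one of the sets $A\in\{c^s,\{y_s\}\}$ has $|\tilde G^s(A)-G^s(A)|\ge\kappa\delta$. At a regular time in $[M,2M)$ we then have
$$|n^s(A)-m_s\tilde G^s(A)|\ge\kappa M\delta/2-\Lambda(2M)\ge(\kappa\nu/2-2)\Lambda.$$
Since $\Lambda^2\ge M$, Hoeffding's inequality yields $\widetilde\Pr(\Gamma_M)\le Ce^{-\kappa\nu^2}$.

By this bound, (6) and Hölder's inequality, the term of (5) indexed by $M$ is at most
$$C(\nu+\sqrt\nu)\,e^{C\nu-\kappa\nu^2}\le C\min(\sqrt\nu,1/\nu).$$
For large $M_0$ we have $\nu_{2M}\ge1.2\,\nu_M$. So the sum in (5) is bounded by a constant that does not depend on $h$. □

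**Corollary 1.** *Let $N\to\infty$.*

*(i) The Laplace estimate is never safe. It is $\beta$-safe if and only if $N=\Omega(m^{\beta/(\beta-1)})$.*

*(ii) The minimax estimate of a proportion [8], which has $a=\sqrt N/2$, is safe if and only if $N=\Omega(m^2)$.*

*(iii) The estimate $(K+m)/(N+2m)$ is $\beta$-safe for every $\beta>1$ if $N/m\to\infty$. It is safe if $N=\Omega(m^{3/2}\sqrt{\ln\ln m})$, and no estimator is safe with a budget of smaller order.*

## 4 Example Concept Classes

Both classes are built in stages. Stage $k$ supplies a finite block of instances and finitely many hypotheses. If $\epsilon$, $\beta$ and the estimator are computable, a suitable stage can be found by exhaustive search, so $H$ is uniformly decidable as required in [13]. In this section the constants $C$ and $\kappa$ depend only on $\epsilon$ and $\beta$.

The first class consists of small sets, one of which catches many examples and misses every probe.

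**Proposition 1.** *Let $\beta\ge1$, and let an additive estimator satisfy $\liminf aN^{\beta-1}/m^\beta=0$. Then there is a problem with noise free positive examples on which Algorithm 1 almost surely errs infinitely often. Its hypothesis space is g-sparse for every $g(j)=j^{-\alpha}$ with $\alpha>0$. If $\beta>1$, its prior is $P(h_i)\propto i^{-\beta}$.*

*Proof.* Let $X$ be a disjoint union of finite blocks $B_1,B_2,\dots$, where $B_k$ carries mass $\rho=2^{-k}$ spread uniformly. The target is $X$. At stage $k$ we choose a large time $m\ge4^k$, specified below, and put
$$t=\lceil\rho m/2\rceil,\qquad p=\frac m{m+N},\qquad F=\lceil me^mp^{-t}\rceil .$$
Draw $F$ independent subsets of $B_k$, each containing each point independently with probability $p$.

Take $m$ large and then $|B_k|$ large. With probability as close to 1 as we wish, the following then hold:

- at least $t$ of the first $m$ examples lie in $B_k$;
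- none of the examples in $B_k$ equals one of the $N$ probes;
- all $F$ sets have cover at least $\rho p/2$.

Given data with the first two properties, each set contains at least $t$ examples and no probe with probability at least $p^t(1-p)^N\ge p^te^{-m}$. So some set does this, except with probability $e^{-m}$. We can therefore fix $F$ sets, each of cover at least $\rho p/2$, such that with probability at least $1-2^{-k}$ one of them contains at least $t$ examples and no probe.

Append to $H$ first $F$ programs for $X$ and then these $F$ sets. For large $m$ the sets receive indices in $(F,3F]$. If $\beta=1$, give each hypothesis of the stage the prior $2^{-k}/(2F)$. For every $\beta$, each of the sets has $\ln(1/P(h))\le\beta t\ln(1+N/m)+Cm$.

A correct hypothesis scores at most $m\,\ell(1/2)$. A set containing no probe has $\ell(\hat\theta(h))\ge\ln(N/a)-C$. So a set with at least $t$ examples and no probe beats every correct hypothesis by at least
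$$t\ln\frac{N/a}{(1+N/m)^\beta}-Cm\ \ge\ t\ln\Big(2^{-\beta}\min\Big\{\frac Na,\ \frac{m^\beta}{aN^{\beta-1}}\Big\}\Big)-Cm .$$
The minimum tends to infinity along a subsequence, so $m$ may be chosen to make this positive. By Borel–Cantelli, the learner almost surely errs at all but finitely many stages.

It remains to check sparseness. Let $A$ be $\emptyset$, $X$ or a listed set. The programs for $X$ all have the same error relative to $A$. A set $h_j$ from a sufficiently late stage has error at least $\theta(h_j)\ge\rho p/2$ relative to $A$. On the other hand, for large $k$,
$$j^{-\alpha}\le F^{-\alpha}\le e^{-\alpha m}p^{\alpha t}\le\rho p/2,$$
because $m\ge4^k$. □

The second class consists of small perturbations of the target. No estimator can follow their covers closely enough.

**Proposition 2.** *For any estimator with $N=o(m\Lambda(m))$, there is a problem on which Algorithm 1 errs infinitely often with positive probability. In this problem $\mu_\pm=\epsilon$ and all examples have the same sign.*

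*Proof.* Let $X=\bigcup_{k\ge1}B_k\times\{0,1\}$, where the $B_k$ are finite and disjoint. Call the last coordinate of an instance its *side*. Each side of block $k$ carries mass $\rho=2^{-k-1}$ spread uniformly. The target $c$ consists of all instances on side 1, so $\theta(c)=1/2$.

Stage $k$ has parameters $\omega\ge1$, $J\ge k$ and $|B_k|$, chosen sufficiently large in that order. It uses the *scales* $M=4^j$ with $J<j\le2J$. For a scale $M$, write $\Lambda=\Lambda(M)$ and $p=\gamma\Lambda/M$. The constant $\gamma>0$ depends only on $\epsilon$ and is fixed in Step 3.

A random hypothesis $h$ of scale $M$ is drawn as follows. With probability $1/2$ set $p_0=p_1=p$. Otherwise draw the *rates* $p_0,p_1$ independently and uniformly from $[p,2p]$. Then start from $c$, and flip the membership of each point of $B_k\times\{i\}$ independently with probability $p_i$. Given the rates, the expected cover is $\vartheta=1/2+\rho(p_0-p_1)$.

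We analyse an *ideal experiment*, in which every example and probe falling in block $k$ is a new point, so that all their flips are independent. A stage involves finitely many draws. So the real experiment agrees with the ideal one except with a probability that tends to 0 as $|B_k|\to\infty$.

*Step 1: the estimator often errs.* For $m\in(M,2M]$ let $\xi_c=\hat\theta(c)-1/2$ and $\xi_h=\hat\theta(h)-\vartheta$. Let $U_m$ be the event that one of the following holds:

- (U1) $p_0=p_1$ and $\xi_h\le\min(\xi_c,-\omega/\Lambda)$;
- (U2) $|\xi_c|\le\omega/\Lambda$ and $\xi_h\le\xi_c-\omega^2/M$.

Let $U'_m$ be the same event with $-\xi_h,-\xi_c$ in place of $\xi_h,\xi_c$. We claim that for large $J$,
$$\Pr(U_m)+\Pr(U'_m)\ge1/5.\tag{7}$$

Let $\pi=\Pr(|\xi_c|>\omega/\Lambda)$, and note that $\xi_c$ is independent of the rates. Given equal rates, the membership patterns of $h$ and $c$ on the probes are exchangeable, and hence so are $\xi_h$ and $\xi_c$. Then (U1) and its mirror image have conditional probabilities adding up to at least $\pi/2$.

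Given independent rates, (U2) and its mirror image have conditional probabilities adding up to at least $1-\pi-\pi'$. Here $\pi'$ is the conditional probability that $|\xi_h-\xi_c|<\omega^2/M$. So (7) follows if $\pi'\to0$.

Condition also on $p_1$, on the block and side of every probe, and on the flips on side 1. Let $y\in\{0,1\}^n$ list the flips of the $n\le N$ probes in $B_k\times\{0\}$. When $p_0=z$, it has probability $\phi_z(y)=z^{|y|}(1-z)^{n-|y|}$.

The vector $y$ determines both estimates. So $|\xi_h-\xi_c|<\omega^2/M$ confines $p_0$ to an interval of length $2\omega^2/(\rho M)$ determined by $y$. By Cauchy–Schwarz, for $z\in[p,2p]$,
$$\sum_y|\partial_z\phi_z(y)|\le\sqrt{\frac n{z(1-z)}}\le\sqrt{2N/p}.$$
Bounding the maximum of $\phi_z(y)$ by $\phi_p(y)+\int_p^{2p}|\partial_z\phi_z(y)|\,dz$, we obtain
$$\pi'\le\frac{2\omega^2}{\rho Mp}\big(1+\sqrt{2Np}\big)\le\frac{C\omega^2}\rho\Big(\frac1\Lambda+\sqrt{\frac N{M\Lambda}}\Big)\to0 .$$
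This proves (7), and is the only use of the assumption on $N$.

Average (7) over a uniformly chosen scale and a uniform $m\in(M,2M]$. Then $\Pr(U_m)$ or $\Pr(U'_m)$ has average at least $1/10$. One of these alternatives holds at infinitely many stages. Complementing all concepts exchanges the two signs and negates $\xi_h$ and $\xi_c$, and the remaining requirements on $\omega$ and $J$ are the same in both cases. We may therefore assume that the first alternative holds infinitely often. Let all examples be positive, and consider a stage where it holds.

*Step 2: one hypothesis.* Let $n_h$ and $n_c$ count the first $m$ examples that lie in $h$ and in $c$. We now define $L_m$ and $T_m$ using $\vartheta$ in place of $\theta(h)$:
$$\ln L_m=n_h\ell(\vartheta)-n_c\ell(\tfrac12),\qquad T_m=n_h\psi(\vartheta,\xi_h)-n_c\psi(\tfrac12,\xi_c).$$
Apart from the priors, $h$ outscores $c$ by $\ln L_m+T_m$.

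Given the rates, $L_m$ is a product of independent, identically distributed factors $r$ with $|\ln r|\le C$. Since $\mu_+=\epsilon$, we have $\mathbf Er=1$. Let $\widetilde\Pr$ reweight each example, together with its flip, by $r$. The laws of the rates and probes are unchanged.

Under $\widetilde\Pr$, and given the rates, an example lies

- in $h\setminus c$ with probability at least $\rho p$,
- in $h\triangle c$ with probability at most $C\rho p$, and
- in $h$ with probability at least $1-\epsilon$.

Moreover $\tilde{\mathbf E}\,r^{-1/2}=\mathbf E\sqrt r=1-\frac12\mathbf E(\sqrt r-1)^2\le1-\kappa\rho p$. Also $\ln L_m\le CR_m+C\rho pm$. By Chernoff bounds there are thus constants $\kappa_2,C_2$ such that each $m\in(M,2M]$ satisfies
$$R_m\le C_2\rho\Lambda,\qquad n_h\ge\kappa_2M,\qquad\kappa_2\rho\Lambda\le\ln L_m\le C_2\rho\Lambda,$$
except with $\widetilde\Pr$-probability $3e^{-\kappa\rho\Lambda}$. Call such a time *typical*.

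Suppose that $m$ is typical and $U_m$ holds. Note that $\ell'\le-\kappa$ on $(0,1]$. Under (U1) we have $n_h-n_c=\ln L_m/\ell(\frac12)\ge\kappa\rho\Lambda$, so
$$T_m\ge(n_h-n_c)\,\psi(\tfrac12,\xi_h)\ge\kappa\rho\omega.$$
Under (U2) use the decomposition (4), with $\vartheta$ for $\theta_h$. For large $J$, its first term is at least $\kappa\omega^2$ and the other two have absolute value at most $C\omega$. Choose $\omega$ so that $T_m\ge k$ in both cases.

Put $\lambda=\ell(1)/2$. Let $\mathcal W_M$ be the set of multiples of $\lambda$ in $[\kappa_2\rho\Lambda/2,\ C_2\rho\Lambda]$, which we call *levels*. Let $\tau_w$ be the first time at which $\ln L_m\ge w$. Say that $h$ *succeeds at level $w$* if $\tau_w\in(M,2M]$ and $T_{\tau_w}\ge k$.

Call $m$ a *record* if $\ln L_m\ge\lambda+\max_{0\le i<m}\ln L_i$. Reverse the order of the first $m$ factors, as in Feller's duality lemma [6]. Given the rates, this shows that
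$$\widetilde\Pr(m\text{ is a record})=\widetilde\Pr(\ln L_i\ge\lambda\text{ for }1\le i\le m)\ge\rho p\,(1-e^{-\lambda}).$$
For the inequality, a first example in $h\setminus c$ gives $\ln L_1\ge2\lambda$. By Ville's inequality for the $\widetilde\Pr$-martingale $L_1/L_i$, the walk later falls $\lambda$ below this value with probability at most $e^{-\lambda}$.

So for large $J$, each $m\in(M,2M]$ is a typical record with probability at least $\kappa\rho p$. A typical record equals $\tau_w$ for the level $w=\lambda\lfloor\ln L_m/\lambda\rfloor$. Given the rates, $U_m$ is independent of the examples. Therefore
$$\sum_{w\in\mathcal W_M}\widetilde\Pr(h\text{ succeeds at }w)\ge\kappa\rho p\sum_{M<m\le2M}\Pr(U_m).$$
We have $L_{\tau_w}\le Ce^w$ and $|\mathcal W_M|\le C\rho pM$. Returning to the original law gives
$$\frac1{|\mathcal W_M|}\sum_{w\in\mathcal W_M}e^w\Pr(h\text{ succeeds at }w)\ge\frac\kappa M\sum_{M<m\le2M}\Pr(U_m).\tag{8}$$

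*Step 3: many hypotheses.* For each scale $M$ and each level $w\in\mathcal W_M$, draw $\lceil e^w/(J|\mathcal W_M|)\rceil$ independent hypotheses of scale $M$, and assign them that level. For large $J$ the quantity being rounded is at least 1. So the sum of $e^{-w}$ over the hypotheses of one scale is at most $2/J$.

Let $Z$ count the hypotheses that succeed at their own level. Step 1 and (8) give $\mathbf EZ\ge\kappa$, and Ville's inequality gives $\mathbf EZ\le2$.

Take two different members of this list, with scales $M=4^j\le M'=4^{j'}$ and levels $w,w'$, and fix their rates. Given the block and side of an example, their factors $r$ and $r'$ are independent, with means $1+O(p)$ and $1+O(p')$. Hence
$$\mathbf E\,rr'=1+\mathbf E(r-1)(r'-1)\le1+C_3pp',$$
where $C_3$ depends on $\epsilon$ but not on $\gamma$. Fix $\gamma$ by $2C_3\gamma^2=1$.

Stop $L$ at $\min(\tau_w,2M)$ and $L'$ at $\min(\tau'_{w'},2M')$. The expectation of the product of the stopped processes grows by a factor of at most $1+C_3pp'$ in each of the first $2M$ steps, and does not grow afterwards. Since $\ln\ln M'\le\ln(3J)$, both hypotheses succeed with probability at most
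$$e^{-w-w'}e^{2C_3Mpp'}\le e^{-w-w'}(3J)^{2^{-|j-j'|}}\le e^{-w-w'}\big(1+3J\,2^{-|j-j'|}\big).$$
Consequently
$$\mathbf EZ^2\le2+\frac4{J^2}\sum_{j,j'}\big(1+3J\,2^{-|j-j'|}\big)\le42,$$
and $\Pr(Z>0)\ge(\mathbf EZ)^2/\mathbf EZ^2\ge\kappa$.

Now take $|B_k|$ large. By averaging, we may fix the hypotheses of the stage, with their rates, so that $\Pr(Z>0)\ge\kappa/2$ in the real experiment. This constant does not depend on $k$.

Let $H$ consist of $c$, with weight $1/2$, and the hypotheses of all stages. A hypothesis of stage $k$ and level $w$ gets weight $e^{-w-k}<1/2$. Stage $k$ has total weight at most $2e^{-k}$, so the weights normalize to a prior.

A hypothesis that succeeds has $\ln L_m+T_m\ge w+k$ at some time $m>4^k$. At that time it strictly outscores every correct hypothesis. Infinitely many stages have a success with probability at least $\kappa/2$ each. By the reverse Fatou lemma, the learner errs infinitely often with probability at least $\kappa/2$. □

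## 5 Discussion

McCreath's theorem makes two assumptions, sparseness and exact covers. Sparseness can simply be dropped. Exact covers can be replaced by estimates, but for an additive estimator the pseudo-count must then grow with the number of *examples*, unless the prior is restricted. The practical recommendation is to replace $(K+1)/(N+2)$ by $(K+m)/(N+2m)$. This costs no extra computation and attains the optimal order of budget.

Our lower bounds concern the Q-heuristic with an estimate substituted for $\theta$. They are not lower bounds for all learners. For instance, by Theorem 3(a), a learner can make do with any budget tending to infinity if it ignores all but about $\sqrt N$ of its examples.

Some cases remain open. Theorem 3 does not decide irregular budgets that are neither $\Omega(m\Lambda(m))$ nor $o(m\Lambda(m))$. We have allowed noise free examples, but not the parameter value $\epsilon=0$. Finally, the proof of Theorem 3(a) uses countability of $X$ through (1) and through the atoms $y_s$, and we do not know the optimal budget for atomless instance distributions.
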